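\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf On the $\exp(-m^{O(1)})$ Gap of SDP Extended Formulations for Nearly Submodular Box-Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Wang proved that a semidefinite programming (SDP) relaxation with $m$ instance-independent linear cuts has gap $\Omega(1/m^2)$ on some submodular box-constrained quadratic program (BCQP) in four variables. We study how far this kind of bound extends when the cuts are replaced by an arbitrary linear matrix inequality of order $m$, with any number of auxiliary variables. Splitting one variable of their instance in two gives a family of five-variable instances that are submodular except for one pair of off-diagonal entries. We prove that every such relaxation has gap at least $\exp(-O(m^{10}))$ on a normalized member of this family. The same bound holds for submodular objectives in six variables under the single side constraint $x_5+x_6\le1$, and for outer approximations of the $6\times6$ completely positive cone. In the other direction, a disjunctive formulation has gap $\exp(-\Omega(m^{1/n}))$ in each fixed dimension $n$. Thus, for fixed $n\ge5$, the order needed to approximate all normalized BCQP instances within $\epsilon$ lies between two positive powers of $\log(1/\epsilon)$. We leave open whether the lower bound holds for submodular instances with no side constraint.

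\vspace{2ex}
\noindent\textbf{Keywords:} box-constrained quadratic programming; submodularity; semidefinite extended formulation; relaxation gap; lower bound
\end{abstract}

\section{Introduction}

Box-constrained quadratic programming (BCQP) is the problem
\begin{equation}\label{eq:qp}
\min_x\ x^\top Qx+c^\top x\quad\text{s.t.}\quad x\in[0,1]^n .
\end{equation}
An instance is \emph{submodular} if $Q_{ij}\le0$ for all $i\ne j$, and \emph{normalized} if all entries of $Q$ and $c$ lie in $[-1,1]$. We call it \emph{nearly submodular} if the symmetric matrix $Q$ has at most one positive entry above the diagonal. Semidefinite programming (SDP) relaxations of \eqref{eq:qp} minimize $Q\bullet X+c^\top x$ over a subset of
\[
\cS_n:=\Big\{(x,X)\in\R^n\times\mathbb S^n:\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0\Big\}.
\]
For submodular instances, \citet{BNW} showed that the cuts $X_{ij}\le x_i$ give a tight relaxation if and only if $n\le3$. \citet{ZW} then showed that for $n\ge4$ any $m$ valid linear cuts leave a gap of $\Omega(n/m^2)$ on some normalized submodular instance.

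Linear cuts in $(x,X)$ are only one way to strengthen a relaxation. Moment hierarchies, second-order cone constraints and disjunctions all introduce auxiliary variables $w$. Their feasible regions have the form
\begin{equation}\label{eq:relax}
\cR=\big\{(x,X)\in\cS_n:\ \exists\,w\ \text{ with }\ \mathcal E(x,X,w)=0,\ \ \mathcal A(x,X,w)\succeq0\big\},
\end{equation}
where $\mathcal E$ and $\mathcal A$ are affine and $\mathcal A$ takes values in $\mathbb S^m$. The model of \citet{ZW} is the case of a diagonal $\mathcal A$ and no $w$. If $\mathcal A$ is diagonal and $w$ is allowed, the added constraints project to a polyhedron with at most $2^m$ facets, so their theorem still gives a gap of $\Omega(4^{-m})$. For general $\mathcal A$ there are no facets to count. Moreover, repeated squaring lets a matrix inequality of order $m$ express numbers that are doubly exponentially small in $m$. This raises the following question.

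\begin{quote}\centering
\emph{In a fixed dimension, how fast can the worst-case gap decrease with $m$\\ if every relaxation of the form \eqref{eq:relax} is allowed?}
\end{quote}

We answer it, up to the power of $m$ in the exponent, for nearly submodular instances in dimension $n\ge5$. Our starting point is the four-variable instance of \citet{ZW}. We split its last variable in two and rescale the coordinates, which creates one positive entry above the diagonal. The main result, Theorem~\ref{thm:main}, states that every relaxation \eqref{eq:relax} has gap at least
\[
\exp(-Cm^{10})
\]
on a normalized instance of this kind, where $C$ is an absolute constant. No assumption is made on the coefficients, the symmetry or the block structure of the relaxation.

The proof is a rank argument. A relaxation with a small gap writes each objective, plus a small constant, as $\|\alpha\beta\|^2$, where the matrix $\alpha$ depends on the instance and the matrix $\beta$ on the point $x$. We test instances of scale $l$ against points of scale $k$. For $k>l$, certain vectors built from $\alpha\beta$ are forced close to subspaces of low dimension. A determinant estimate carries this property over to one pair with $k<l$. For that pair it makes the triangular all-ones matrix close to singular, which is false.

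Next, we extend the bound in three directions. Duplicating the instance as in \citet{ZW} gives a gap of $\lfloor n/5\rfloor\exp(-Cm^{10})$, with one positive entry above the diagonal per copy (Theorem~\ref{thm:n}). The positive entry can be exchanged for one side constraint on two variables, after which the objective is submodular (Corollary~\ref{cor:budget}). The bound also applies to the $6\times6$ completely positive cone (Corollary~\ref{cor:cp}).

Finally, a simple disjunctive formulation of order $O(\log^n(1/\epsilon))$ has gap at most $\epsilon$ on all normalized instances in a fixed dimension $n$ (Proposition~\ref{prop:upper}). So the polynomial rate $1/m^2$ does not extend to \eqref{eq:relax}, and only the power of $m$ in our bound can be improved. Our lower bound needs the positive entry or the side constraint. It makes no claim about submodular instances on the plain box.

\section{Preliminary and related literature}

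\subsection{Preliminary concepts and results}

We write $[N]=\{1,\dots,N\}$ and $A\bullet B=\operatorname{tr}(A^\top B)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\medskip\noindent\textbf{Relaxations.}\ \ For a quadratic $f(x)=x^\top Qx+c^\top x+c_0$, let $\hat f(x,X)=Q\bullet X+c^\top x+c_0$ be its linearization.

\begin{definition}\label{def:relax}
Let $m\ge1$. A \emph{relaxation of order $m$} of a region $\Omega\subseteq\R^n$ is a set $\cR$ of the form \eqref{eq:relax} that contains $(x,xx^\top)$ for every $x\in\Omega$. The numbers of auxiliary variables and of equations are finite but unrestricted. The \emph{gap} of $\cR$ on $f$ is $\min_\Omega f-\inf_\cR\hat f$. Unless stated otherwise, $\Omega=[0,1]^n$.
\end{definition}

Several matrix inequalities can be merged into one block-diagonal inequality, so $m$ is the sum of their orders. The constant $c_0$ does not affect the gap.

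\medskip\noindent\textbf{Pullbacks.}\ \ Let $\psi(x)=Dx+d$ map $[0,1]^5$ into $\Omega$, and put
\[
\hat\psi(x,X)=\big(Dx+d,\ DXD^\top+Dxd^\top+dx^\top D^\top+dd^\top\big).
\]
This affine map sends $\cS_5$ into $\cS_n$ and $(x,xx^\top)$ to $(\psi(x),\psi(x)\psi(x)^\top)$, and $\hat f\circ\hat\psi$ is the linearization of $f\circ\psi$. Hence, if $\cR$ is a relaxation of $\Omega$ of order $m$, its \emph{pullback} $\cS_5\cap\hat\psi^{-1}(\cR)$ is a relaxation of $[0,1]^5$ of order $m$.

\medskip\noindent\textbf{Semialgebraic functions.}\ \ Two standard results are used in Appendix~\ref{app:smooth}.

\begin{fact}[{\citealp[Theorem~1.2]{Ren}}]\label{fact:qe}
Consider a prenex first-order formula over $\R$ with $\ell\ge1$ free variables and $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$. Suppose it involves $N$ real polynomials of degree at most $d$, where $d\ge2$. Then it is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(Nd)^{2^{O(\omega)}\ell n_1\cdots n_\omega}$. This bound does not depend on the coefficients.
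\end{fact}

\begin{fact}[{\citealp[Chapters~3 and~7]{vdD}}]\label{fact:mono}
After finitely many points are removed from its domain, a semialgebraic function on an interval is differentiable, has a semialgebraic derivative, and is constant or strictly monotone on each remaining subinterval.
\end{fact}

\subsection{Related literature}

\citet{AB} gave an exact SDP formulation of BCQP for $n=2$. In higher dimensions, \citet{AP} strengthen the standard relaxation with cuts and with second-order cone constraints in auxiliary variables, and \citet{Kha} obtains exact extended formulations under sparsity assumptions. The instance that we modify, the two identities that prove its nonnegativity, and the duplication argument all come from \citet{ZW}.

The closest work on arbitrary SDP formulations in a fixed dimension is qualitative. \citet{Sch} gave the first convex semialgebraic sets that are not projections of spectrahedra; see also \citet{Faw}. \citet{BKT} proved that the copositive cone of order at least five is such a set. Their theorem implies that no relaxation \eqref{eq:relax} is tight on all BCQP instances when $n\ge5$, but it provides no rate. We know of no earlier bound of the form $\exp(-m^{O(1)})$ for BCQP or for the completely positive cone in a fixed dimension. We borrow from Scheiderer the idea of choosing a semialgebraic section of the lift and expanding it at a point where it is smooth. The factorization in Lemma~\ref{lem:factor} is a form of the theorem of \citet{GPT}, which extends that of \citet{Yan}.

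Known quantitative bounds concern other regimes. Those of \citet{LRS} and \citet{KL} apply to all SDP relaxations, but they grow with the number of variables and not with the accuracy. \citet{TB} announce that the worst-case error of level $k$ of the sum-of-squares hierarchy on the cube has order $k^{-4}$. Their lower bounds concern that hierarchy, with objectives of degree at least four. For linear formulations, \citet{BTN} showed that approximating a disc within $\epsilon$ takes $\Theta(\log(1/\epsilon))$ inequalities. Theorem~\ref{thm:size} is a semidefinite counterpart of this result, up to the power of the logarithm.

\section{An $\exp(-O(m^{10}))$ relaxation gap for SDP with auxiliary variables in dimension $n=5$}\label{sec:main}

\subsection{The basic nearly submodular construction}

For $z\in\R^4$ and $\theta\in\R^5_+$, define
\begin{align}
F(z)&=(z_1-z_2)^2+2(z_1-z_2)+(1-z_3+z_4)^2+2z_2z_3,\nonumber\\
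f_\theta(x)&=F\big(\theta_1x_1,\ \theta_2x_2,\ \theta_3(1-x_3),\ \theta_4(1-x_4)+\theta_5(1-x_5)\big).\label{eq:family}
\end{align}
For $\theta=(1,2,2,1,0)$, this is four times the objective of \citet{ZW} with their parameters $a=b=1/2$.

\begin{proposition}\label{prop:family}
We have $F\ge0$ on $\R^4_+$. Each $f_\theta$ is nonnegative on $[0,1]^5$ and nearly submodular. If $\theta\in[0,\Theta]^5$ with $\Theta\ge1$, then $f_\theta/(6\Theta^2)$ is normalized.
\end{proposition}

\begin{proof}
Expansion gives
\begin{align*}
F(z)&=(z_1-z_2)^2+(1-z_3+z_4)^2+2z_1+2z_2(z_3-1)\\
&=(z_1-z_2+1-z_3)^2+2z_1z_3+z_4^2+2z_4(1-z_3).
\end{align*}
On $\R^4_+$, all terms in the first line are nonnegative if $z_3\ge1$, and all terms in the second line are nonnegative if $z_3\le1$. The quadratic part of $f_\theta$ has the matrix
\[
Q=\operatorname{Diag}(\theta)
\begin{pmatrix}1&-1&0&0&0\\-1&1&-1&0&0\\0&-1&1&-1&-1\\0&0&-1&1&1\\0&0&-1&1&1\end{pmatrix}
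\operatorname{Diag}(\theta).
\]
Above the diagonal only $Q_{45}$ can be positive, and $|Q_{ij}|\le\Theta^2$. At $z=(0,0,\theta_3,\theta_4+\theta_5)$ every partial derivative of $F$ is at most $6\Theta$ in absolute value. Hence $c=\nabla f_\theta(0)$ satisfies $|c_i|\le6\Theta^2$.
\end{proof}

\subsection{Two properties of an arbitrary relaxation}

For the rest of this section, fix a relaxation $\cR$ of $[0,1]^5$ of order $m$, and put $s=m+7$. The first property follows from SDP duality and is proved in Appendix~\ref{app:factor}.

\begin{lemma}\label{lem:factor}
There is a real polynomial $\pi(x,\beta)$ of degree at most four, in $x\in\R^5$ and $\beta\in\R^{s\times s}$, with the following properties.
\begin{enumerate}
\item[(i)] The set $\cB(x)=\{\beta:\pi(x,\beta)=0\}$ is nonempty for every $x\in[0,1]^5$.
\item[(ii)] For every quadratic $f$ with $\hat f\ge0$ on $\cR$, there is $\alpha\in\R^{s\times s}$ such that $f(x)=\|\alpha\beta\|^2$ for all $x\in[0,1]^5$ and $\beta\in\cB(x)$.
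\end{enumerate}
\end{lemma}

The second property is that, along line segments, $\beta$ can be chosen to be smooth on an interval whose length is only singly exponentially small. It is proved in Appendix~\ref{app:smooth}. A dot denotes the derivative in $u$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0\ge1$ such that the following holds with $H=s^{C_0s^4}$. Given at most $s^{10}$ affine maps $x^\nu:[\frac12,1]\to[0,1]^5$, there are a point $u_0\in[\frac12+\frac1H,1-\frac1H]$ and maps $u\mapsto\beta^\nu(u)\in\cB(x^\nu(u))$, all differentiable at $u_0$, with this property. For every $\nu$ and every $\alpha\in\R^{s\times s}$ for which $G(u)=\alpha\beta^\nu(u)$ is bounded on $[\frac12,1]$,
\[
\|G(u)-G(u_0)-(u-u_0)\dot G(u_0)\|\le H(u-u_0)^2\sup_{[1/2,1]}\|G\|\qquad\text{whenever }|u-u_0|\le1/H .
\]
\end{lemma}

\subsection{Test points and test instances}

Since $H$ depends only on $s$, we can use it in choosing the segments. Set
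\begin{gather*}
W=s^3+1,\qquad K=s^2W+1,\qquad \lambda=4W,\qquad R=\lambda^{2W},\qquad \tau=\frac1{32sWR},\\
\delta=\frac{\tau^{s+1}}{(s+1)!\,(2W)^{s+1}},\qquad \Lambda=\frac{6HR^2}{\delta},\qquad \Theta=\Lambda^{4K}.
\end{gather*}
Then $\log R=O(s^3\log s)$ and $\log\Lambda=O(s^4\log s)$, so
\begin{equation}\label{eq:Theta}
\log\Theta=O(s^9\log s)=O(m^{10}).
\end{equation}
For $k\in[2K]$ and $j\in[W]$, consider the segment
\[
x^{kj}(u)=\big(\Lambda^{-2k}u,\ \ \Lambda^{-2k},\ \ 1-\Lambda^{2k-4K},\ \ 1-\Lambda^{2k-4K}u,\ \ 1-\lambda^{2j-2W}\big),\qquad u\in[\tfrac12,1].
\]
These $2KW\le s^{10}$ segments lie in $[0,1]^5$. Let $u_0$ and $\beta^{kj}$ be given by Lemma~\ref{lem:smooth}. We now tune the instances to $u_0$. For $l\in[2K]$ and $i\in[W]$, let
\[
\theta^{li}=\big(\Lambda^{2l-1}/u_0,\ \ \Lambda^{2l-1},\ \ \Lambda^{4K-2l-1},\ \ \Lambda^{4K-2l-1}/u_0,\ \ \lambda^{2W-2i-1}\big)\in[0,\Theta]^5 .
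\]
To evaluate instance $(l,i)$ on segment $(k,j)$, write
\[
t=\frac u{u_0}-1,\qquad p=\Lambda^{2(k-l)-1},\qquad q=\Lambda^{2(l-k)-1},\qquad r_{ij}=1+\lambda^{2(j-i)-1}.
\]
Here $|t|\le1$, $pq=\Lambda^{-2}$ and $1\le r_{ij}\le R$. The argument of $F$ in \eqref{eq:family} is $\big(q(1+t),\,q,\,p,\,p(1+t)+r_{ij}-1\big)$, and therefore
\begin{equation}\label{eq:value}
f_{\theta^{li}}(x^{kj}(u))=(pt+r_{ij})^2+qt(qt+2)+2\Lambda^{-2}.
\end{equation}
We will derive a contradiction from the hypothesis
\begin{equation}\label{eq:hyp}
\hat f_{\theta^{li}}+\Lambda^{-2}\ge0\ \text{ on }\cR\qquad\text{for all }l\in[2K],\ i\in[W].
\end{equation}
Under \eqref{eq:hyp}, Lemma~\ref{lem:factor} gives matrices $\alpha^{li}$ such that, for all indices and all $u\in[\frac12,1]$,
\begin{equation}\label{eq:norm}
\|\alpha^{li}\beta^{kj}(u)\|^2=(pt+r_{ij})^2+qt(qt+2)+3\Lambda^{-2}.
\end{equation}
For $k\ne l$, put $\mu=\max\{p,q\}$, which is at least $\Lambda$ and depends only on $l$ and $k$. We record the value and the derivative at $u_0$ in the rescaled $s\times s$ matrices
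\[
P^{lk}_{ij}=\frac1{r_{ij}}\,\alpha^{li}\beta^{kj}(u_0),\qquad
\Phi^{lk}_{ij}=\frac{u_0}{\mu}\,\alpha^{li}\dot\beta^{kj}(u_0).
\]

\begin{lemma}\label{lem:regimes}
Assume \eqref{eq:hyp}. For all $i,j\in[W]$ the following hold.
\begin{enumerate}
\item[(a)] If $k\ne l$, then $\|P^{lk}_{ij}\|\le2$.
\item[(b)] If $k>l$, then $\|P^{lk}_{ij}-\Phi^{lk}_{ij}\|\le\delta$.
\item[(c)] If $k<l$, then $\|\Phi^{lk}_{ij}\|\le4R$ and $\big|P^{lk}_{ij}\bullet\Phi^{lk}_{ij}-1/r_{ij}\big|\le\Lambda^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the indices and put $G(u)=\alpha\beta(u)$. At $t=0$, \eqref{eq:norm} gives $r^2\|P\|^2=r^2+3\Lambda^{-2}$, which proves (a).

Since $\mu\ge R\ge2$, \eqref{eq:norm} also gives $\|G\|\le3\mu$ on $[\frac12,1]$. For $|v|\le R$, let $u_v=u_0(1+v/\mu)$, which corresponds to $t=v/\mu$. Then $|u_v-u_0|\le R/\mu\le1/H$, and Lemma~\ref{lem:smooth} yields
\begin{equation}\label{eq:taylor}
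\|G(u_v)-rP-v\Phi\|\le H\,\frac{R^2}{\mu^2}\cdot3\mu\le\frac{3HR^2}{\Lambda}=\frac\delta2 .
\end{equation}

Suppose $k>l$, so that $\mu=p$ and $q\le\Lambda^{-3}$. Take $v=-r$. Then $pt+r=0$ and $-1\le qt\le0$, so $\|G(u_v)\|\le\sqrt3/\Lambda\le\delta/2$. By \eqref{eq:taylor}, $r\|P-\Phi\|\le\delta$, which proves (b).

Suppose $k<l$, so that $\mu=q$ and $p/q\le\Lambda^{-4}$. Take $v=-1$. Then $\|G(u_v)\|^2=(r-p/q)^2-1+3\Lambda^{-2}\le r^2$, and \eqref{eq:taylor} gives $\|\Phi\|\le r+2r+\delta/2\le4R$. Differentiating \eqref{eq:norm} in $t$ at $t=0$ gives $2(rP)\bullet(q\Phi)=2pr+2q$. Thus $P\bullet\Phi=1/r+p/q$, which proves (c).
\end{proof}

\subsection{The gap for all relaxations of order $m$}

We now read each matrix entry as a vector indexed by $j$. For $a,b\in[s]$, let
\[
P[l,i,k,a,b]=\big((P^{lk}_{ij})_{ab}\big)_{j\in[W]}\in\R^W,
\]
and define $\Phi[l,i,k,a,b]$ in the same way. Let $U_{kb}\subseteq\R^W$ be the span of the $s$ vectors $\big(\dot\beta^{kj}(u_0)_{eb}\big)_{j\in[W]}$, $e\in[s]$. Neither $\alpha^{li}$ nor $\mu$ depends on $j$, so
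\begin{equation}\label{eq:inU}
\Phi[l,i,k,a,b]\in U_{kb}\qquad\text{whenever }k\ne l .
\end{equation}
By Lemma~\ref{lem:regimes}(b), the vector $P[l,i,k,a,b]$ is close to $U_{kb}$ when $k>l$. The next lemma finds a pair with $k<l$ for which this remains true.

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:hyp}. There are $k<l$ such that $\operatorname{dist}\big(P[l,i,k,a,b],U_{kb}\big)\le\tau$ for all $i\in[W]$ and $a,b\in[s]$.
\end{lemma}

\begin{proof}
Suppose the conclusion fails for each of the pairs $(l,k)=(2h,2h-1)$, $h\in[K]$. For each $h$, choose $i_h,a_h,b_h$ and a unit vector $y^h$ orthogonal to $U_{2h-1,b_h}$ such that
\[
(y^h)^\top P[2h,i_h,2h-1,a_h,b_h]>\tau .
\]
There are $sW$ possible pairs $(i_h,a_h)$, and $K>s\cdot sW$. Hence some pair $(i,a)$ is shared by a set $I$ of $s+1$ indices $h$. For $h,g\in I$, define
\[
E_{hg}=(y^g)^\top P[2h,i,2g-1,a,b_g]
=\sum_{e=1}^s\alpha^{2h,i}_{ae}\ \sum_{j=1}^W\frac{y^g_j\,\beta^{2g-1,j}(u_0)_{e\,b_g}}{r_{ij}} .
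\]
The inner sum does not depend on $h$. So the $(s+1)\times(s+1)$ matrix $E$ has rank at most $s$, and $\det E=0$.

On the other hand, the diagonal entries of $E$ exceed $\tau$, and $|E_{hg}|\le2\sqrt W\le2W$ by Lemma~\ref{lem:regimes}(a). If $g>h$, then $2g-1>2h$. In that case Lemma~\ref{lem:regimes}(b), together with \eqref{eq:inU} and the choice of $y^g$, gives $|E_{hg}|\le\sqrt W\delta\le W\delta$. Every permutation other than the identity uses an entry with $g>h$. Therefore
\[
\det E>\tau^{s+1}-(s+1)!\,W\delta\,(2W)^s=\tfrac12\tau^{s+1}>0,
\]
a contradiction.
\end{proof}

\begin{proposition}\label{prop:core}
There are $\theta\in[0,\Theta]^5$ and $(x,X)\in\cR$ with $\hat f_\theta(x,X)<-1/\Theta$.
\end{proposition}

\begin{proof}
Since $\Lambda^{-2}\ge1/\Theta$, it suffices to refute \eqref{eq:hyp}. Assume it holds, take $k<l$ from Lemma~\ref{lem:transfer}, and drop these two indices. Replace each vector $P[i,a,b]$ by its orthogonal projection $\tilde P[i,a,b]$ onto $U_b$, and reassemble the entries into matrices $\tilde P_{ij}$. Each entry changes by at most $\tau$, so $\|\tilde P_{ij}-P_{ij}\|\le s\tau$. Consider the $W\times W$ matrix
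\[
N_{ij}=\tilde P_{ij}\bullet\Phi_{ij}.
\]
Its $i$-th row is $\sum_{a,b}\tilde P[i,a,b]\circ\Phi[i,a,b]$, where $\circ$ is the entrywise product. Both factors of each term lie in $U_b$. For each $b$, the entrywise products of two vectors of $U_b$ span a space of dimension at most $s^2$, and this space does not depend on $i$. Hence $\operatorname{rank}N\le s^3<W$.

Now let $T$ be the $W\times W$ matrix with $T_{ij}=1$ for $j\le i$ and $T_{ij}=0$ otherwise. The definition of $r_{ij}$ gives $|1/r_{ij}-T_{ij}|\le1/\lambda$. With Lemma~\ref{lem:regimes}(c),
\[
|N_{ij}-T_{ij}|\le s\tau\cdot4R+\Lambda^{-4}+\frac1\lambda<\frac1{8W}+\frac1{8W}+\frac1{4W}=\frac1{2W}.
\]
So $N-T$ has spectral norm less than $1/2$. The matrix $T^{-1}$ is the identity minus a shift, and its spectral norm is at most $2$. Thus $N$ is invertible, a contradiction.
\end{proof}

By Propositions~\ref{prop:family} and~\ref{prop:core}, the gap of $\cR$ on the normalized instance $f_\theta/(6\Theta^2)$ exceeds $1/(6\Theta^3)$. Together with \eqref{eq:Theta}, this proves the main result.

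\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $m\ge1$ and every relaxation of $[0,1]^5$ of order $m$, some normalized, nearly submodular BCQP instance has gap at least $\exp(-Cm^{10})$.
\end{theorem}

\section{Relaxation gaps for general dimension $n\ge5$}

\noindent\textbf{Padding and duplication.}\ \ Let $\cR$ be a relaxation of $[0,1]^n$ of order $m$, and let $\kappa=\lfloor n/5\rfloor$. Take its pullback under the map $\psi(x)=(x,\dots,x,0)\in\R^n$, which has $\kappa$ copies of $x\in\R^5$. Let $f$ be the instance that Theorem~\ref{thm:main} gives for the pullback. For $d\in[\kappa]$, let $f_d$ be the sum of $d$ copies of $f$ on the first $d$ blocks of five variables. Its minimum over the box is $d\min f$. Since $\hat f_d\circ\hat\psi=d\hat f$, its gap is at least $d$ times that of $f$. The choices $d=1$ and $d=\kappa$ give the following.

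\begin{theorem}\label{thm:n}
Let $n\ge5$. Every relaxation of $[0,1]^n$ of order $m$ has gap at least $\exp(-Cm^{10})$ on some normalized, nearly submodular instance. It has gap at least $\lfloor n/5\rfloor\exp(-Cm^{10})$ on some normalized instance with at most $\lfloor n/5\rfloor$ positive entries above the diagonal.
\end{theorem}

\noindent\textbf{Submodular objectives with one side constraint.}\ \ A sixth variable removes the positive entry from the objective.

\begin{corollary}\label{cor:budget}
Every relaxation of order $m$ of $\Omega=\{x\in[0,1]^6:x_5+x_6\le1\}$ has gap at least $\exp(-O(m^{10}))$ on some normalized submodular objective.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:core} to the pullback under $\psi(x)=(x,1-x_5)$, and put
\[
g_\theta=f_\theta+2\theta_4\theta_5\,x_4(1-x_5-x_6).
\]
The added term cancels the monomial $x_4x_5$ and gives $x_4x_6$ a nonpositive coefficient, so $g_\theta$ is submodular. It is nonnegative on $\Omega$, and $g_\theta\circ\psi=f_\theta$. The objective $g_\theta/(8\Theta^2)$ is therefore normalized and has gap more than $1/(8\Theta^3)$.
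\end{proof}

\noindent\textbf{The completely positive cone.}\ \ This cone is generated by the matrices $\xi\xi^\top$ with $\xi\ge0$. Its valid inequalities are $M\bullet Z\ge0$ with $M$ \emph{copositive}, meaning that $\xi^\top M\xi\ge0$ for all $\xi\ge0$. For matrices of order six, we obtain a quantitative form of the theorem of \citet{BKT}.

\begin{corollary}\label{cor:cp}
Let $\mathcal C\subseteq\mathbb S^6$ contain the completely positive cone. Suppose $\mathcal C$ is described, with auxiliary variables, by linear equations and a linear matrix inequality of order $m\ge1$. Then there are $Z\in\mathcal C$, with $Z\succeq0$ and $\operatorname{tr}Z\le6$, and a copositive $M$ with entries in $[-1,1]$, such that $M\bullet Z\le-\exp(-O(m^{10}))$.
\end{corollary}

\begin{proof}
Put $\xi(x)=(1,x_1,x_2,1-x_3,1-x_4,1-x_5)$, and let $Z(x,X)$ be the linearization of $\xi(x)\xi(x)^\top$. It is positive semidefinite on $\cS_5$. The conditions $Z(x,X)\in\mathcal C$ and $\operatorname{tr}Z(x,X)\le6$ define a relaxation of $[0,1]^5$ of order $m+1$, to which we apply Proposition~\ref{prop:core}. By \eqref{eq:family}, $f_\theta=\xi^\top M_\theta\xi$ for a symmetric matrix $M_\theta$ with entries in $[-\Theta^2,\Theta^2]$. Since $F\ge0$ on $\R^4_+$, homogeneity and continuity show that $M_\theta$ is copositive. As $\hat f_\theta=M_\theta\bullet Z$, we can take $M=M_\theta/\Theta^2$.
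\end{proof}

\section{An $\exp(-\Omega(m^{1/n}))$ relaxation gap is attainable in fixed dimension}

To see how much room Theorem~\ref{thm:n} leaves, we apply the disjunctive construction of \citet{Bal} and \citet{CS} to a grid that is refined geometrically towards the boundary.

\begin{proposition}\label{prop:upper}
For $n\ge1$ and $0<\epsilon\le1/2$, there is a relaxation of $[0,1]^n$ of order $(2n+1)\cdot\big(O(\sqrt n\log(n/\epsilon))\big)^n$ whose gap is at most $\epsilon$ on every normalized instance.
\end{proposition}

\begin{proof}
Let $\eta=\epsilon/(5n^2)$. Cut $[0,\frac12]$ at the points $\eta n^{-1/2}(1+n^{-1/2})^h$, $h=0,1,\dots$, and cut $[\frac12,1]$ symmetrically. This gives $O(\sqrt n\log(n/\epsilon))$ intervals $[a,b]$, each with
\begin{equation}\label{eq:mesh}
\sqrt n\,(b-a)\le\max\big\{\eta,\ \min\{a,1-b\}\big\}.
\end{equation}
For each product $J=\prod_i[a_i,b_i]$ of such intervals, introduce variables $(y^J,x^J,X^J)$ with
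\[
\begin{pmatrix}y^J&(x^J)^\top\\x^J&X^J\end{pmatrix}\succeq0,\qquad
X^J_{ii}-(a_i+b_i)x^J_i+a_ib_i\,y^J\le0\quad(i\in[n]),
\]
and require $\sum_J(y^J,x^J,X^J)=(1,x,X)$. Every point of the box lies in some $J$, so this is a relaxation of the stated order.

If $y^J=0$, the whole block vanishes. Otherwise let $\bar x=x^J/y^J$ and $\Sigma=X^J/y^J-\bar x\bar x^\top\succeq0$. The constraints give $\Sigma_{ii}\le(\bar x_i-a_i)(b_i-\bar x_i)$, so $\bar x\in J$ and $\Sigma_{ii}\le(b_i-a_i)^2$. The uniform distribution on the $2n$ points $\bar x\pm\sqrt n\,\Sigma^{1/2}e_h$, $h\in[n]$, has mean $\bar x$ and covariance $\Sigma$. By \eqref{eq:mesh}, these points lie in $[-\eta,1+\eta]^n$.

Mixing over $J$ with weights $y^J$ shows that every feasible $(x,X)$ consists of the first two moments of a distribution on $[-\eta,1+\eta]^n$. On this larger box the partial derivatives of a normalized objective are at most $5n$ in absolute value. Projecting onto $[0,1]^n$ therefore changes the objective by at most $5n^2\eta=\epsilon$.
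\end{proof}

Combining Proposition~\ref{prop:upper} with Theorem~\ref{thm:n} gives the two-sided estimate.

\begin{theorem}\label{thm:size}
Fix $n\ge5$. Let $m_n(\epsilon)$ be the least order of a relaxation of $[0,1]^n$ with gap at most $\epsilon$ on all normalized, nearly submodular instances. As $\epsilon\to0$,
\[
\Omega\big(\log^{1/10}(1/\epsilon)\big)\le m_n(\epsilon)\le O\big(\log^n(1/\epsilon)\big).
\]
The same bounds hold for the class of all normalized instances.
\end{theorem}

\section{Roadmap to the instance family}

This section explains the choice of \eqref{eq:family} and is not needed for the proofs. Put $y=r_{ij}-1$ in \eqref{eq:value}. Up to small terms, the objective takes one of two forms:
\[
(pt+1+y)^2\quad\text{if }p\text{ is large},\qquad\qquad (qt+1)^2+y^2+2y\quad\text{if }q\text{ is large}.
\]
Each form has an obvious small certificate of nonnegativity, and both equal $(1+y)^2$ at $t=0$. The two certificates are nevertheless incompatible. The first keeps $1$ and $y$ inside the same square, while the second separates them. Which one is needed depends on whether $k>l$, and the matrix that records this comparison has large rank.

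In the instance of \citet{ZW}, the single coordinate $z_4$ would have to supply both $y$ and the large term $p(1+t)$. Splitting it lets the two be scaled independently. This is the only source of the positive entry $Q_{45}$.

\section{Conclusion}

With auxiliary variables and semidefinite constraints, the gap in a fixed dimension can decrease exponentially in a power of the order $m$. We have shown that no faster type of decay is possible from five variables on, even if only one pair of entries violates submodularity. Three questions remain open here: whether the lower bound holds for submodular instances on the plain box, whether it holds for general instances with $n=4$, and what the correct power of $\log(1/\epsilon)$ in Theorem~\ref{thm:size} is.

\section{Code and Data Disclosure}

The proofs rely on neither computation nor data.

\appendix

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

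\begin{proof}
Let $\mathcal F$ be the set of triples $\zeta=(x,X,w)$ that satisfy all constraints in \eqref{eq:relax}, and let $\mathcal L$ be its affine hull. Let $B_0(\zeta)$ be the block-diagonal matrix of order $m+6$ formed from $\mathcal A(\zeta)$ and the matrix that defines $\cS_5$. The equations $\mathcal E=0$ hold on $\mathcal L$, so $\mathcal F=\{\zeta\in\mathcal L:B_0(\zeta)\succeq0\}$.

Take $\zeta_0$ in the relative interior of $\mathcal F$. For each $\zeta\in\mathcal F$, the point $\zeta_0$ is a convex combination, with positive weights, of $\zeta$ and a point of $\mathcal F$. Hence $\ker B_0(\zeta_0)\subseteq\ker B_0(\zeta)$. As $B_0$ is affine, this inclusion holds for all $\zeta\in\mathcal L$. Restricting the matrices to the orthogonal complement of $\ker B_0(\zeta_0)$ thus gives a strictly feasible description of $\mathcal F$ inside $\mathcal L$. By strong duality with dual attainment, every affine function that is nonnegative on $\mathcal F$ agrees on $\mathcal L$ with $A_0\bullet B_0(\zeta)+\gamma$ for some $A_0\succeq0$ and $\gamma\ge0$. This equals $A\bullet B(\zeta)$ for the $s\times s$ matrices $A=A_0\oplus\gamma$ and $B=B_0\oplus1$.

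The set $\{(x,X,B(x,X,w)):(x,X,w)\in\mathcal L\}$ is an affine subspace. It is therefore the zero set of one polynomial $\pi_0$ of degree at most two, namely the sum of the squares of its defining equations. Put $\pi(x,\beta)=\pi_0(x,xx^\top,\beta\beta^\top)$.

For $x\in[0,1]^5$ there is $w$ with $(x,xx^\top,w)\in\mathcal F$. Then $B(x,xx^\top,w)^{1/2}\in\cB(x)$, which proves (i). For (ii), let $A$ be the matrix that represents $\hat f$. If $\beta\in\cB(x)$, then $\beta\beta^\top=B(x,xx^\top,w)$ for some $(x,xx^\top,w)\in\mathcal L$. Hence $f(x)=A\bullet\beta\beta^\top=\|A^{1/2}\beta\|^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We cut the parameter interval into pieces on which second derivatives are monotone, a device familiar from \citet{BP}. All implied constants below are absolute.

\begin{proof}
\emph{Choice of the maps.} The set $\cB(x^\nu(u))$ is closed and nonempty, so its elements of least norm form a nonempty compact set. Let $\beta^\nu(u)$ be the lexicographically least of them.

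Consider a function $h(u)=\Gamma\bullet\beta^\nu(u)$ with $\Gamma\in\R^{s\times s}$. A pair $(u,v)$ with $u\in[\frac12,1]$ lies on its graph if and only if
\begin{multline*}
\exists\beta\ \forall\beta':\quad \pi(x^\nu(u),\beta)=0\ \wedge\ v=\Gamma\bullet\beta\\
\wedge\ \Big[\pi(x^\nu(u),\beta')=0\ \Rightarrow\ (\|\beta\|^2,\beta)\le_{\rm lex}(\|\beta'\|^2,\beta')\Big].
\end{multline*}
This formula has two quantifier blocks of size $s^2$, and it involves $O(s^2)$ polynomials of degree at most four. By Fact~\ref{fact:qe}, the graph has a quantifier-free description by $s^{O(s^4)}$ polynomials of degree $s^{O(s^4)}$. In particular, $\beta^\nu$ is semialgebraic.

\smallskip
\emph{Counting irregular points.} Call $u\in(\frac12,1)$ \emph{regular} for $h$ if, on some neighborhood of $u$, the function $h$ is twice differentiable and $\ddot h$ is constant, strictly increasing or strictly decreasing. By Fact~\ref{fact:mono}, applied to $h$, $\dot h$ and $\ddot h$, only finitely many points are irregular.

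Regularity is expressed in terms of the graph of $h$ by one fixed first-order formula. Substitute the quantifier-free description of the graph into it. The result has $O(1)$ variables, so Fact~\ref{fact:qe} describes the set of irregular points by $s^{O(s^4)}$ univariate polynomials of degree $s^{O(s^4)}$. Since this set is finite, each of its points is a root of one of the nonzero polynomials. There are thus $s^{O(s^4)}$ irregular points. On an interval of regular points, the three alternatives define disjoint open subsets. Only one of them can occur, and so $\ddot h$ is monotone on the interval.

\smallskip
\emph{Choice of $u_0$.} Let $V^\nu$ be the space of those functions $\Gamma\bullet\beta^\nu$ that are bounded on $[\frac12,1]$, with the supremum norm $\|\cdot\|_\infty$. Its dimension is at most $s^2$. By Auerbach's lemma, it has a basis of functions of norm one in which every $h\in V^\nu$ has coefficients of absolute value at most $\|h\|_\infty$. Over all $\nu$ there are at most $s^{12}$ basis functions, and together they have $s^{O(s^4)}$ irregular points. Hence some open subinterval $I$ of $[\frac12,1]$, of length $7\rho$ with $1/\rho\le s^{O(s^4)}$, contains none of these points. By Fact~\ref{fact:mono}, we can choose $u_0$ in the open middle seventh of $I$ so that every $\beta^\nu$ is differentiable at $u_0$.

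\smallskip
\emph{The estimate.} Let $h$ be a basis function and let $|u-u_0|\le\rho$. Then $[u-2\rho,u+2\rho]\subset I$. By the mean value theorem for second differences, there are $u_-<u<u_+$ in $I$ with
\[
\rho^2\,\ddot h(u_\pm)=h(u\pm2\rho)-2h(u\pm\rho)+h(u)\in[-4,4].
\]
Since $\ddot h$ is monotone on $I$, it follows that $|\ddot h(u)|\le4/\rho^2$. Consequently, every $h\in V^\nu$ satisfies $|\ddot h(u)|\le4s^2\rho^{-2}\|h\|_\infty$ for $|u-u_0|\le\rho$.

If $G=\alpha\beta^\nu$ is bounded, each of its $s^2$ entries belongs to $V^\nu$. Taylor's theorem, applied to each entry, gives
\[
\|G(u)-G(u_0)-(u-u_0)\dot G(u_0)\|\le2s^3\rho^{-2}(u-u_0)^2\sup_{[1/2,1]}\|G\|\qquad\text{for }|u-u_0|\le\rho .
\]
For a large enough absolute constant $C_0$, we have $H=s^{C_0s^4}\ge2s^3\rho^{-2}\ge1/\rho$, and the lemma follows.
\end{proof}

\end{document}
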